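# Linear or Arbitrary: Decision Boundaries Learned for Extra Features Using Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain adaptation with extra features, some features are measured only in the target domain and are never seen together with a label. Aritake and Hino (2022) train a classifier on them by alternating optimal transport (OT) and model fitting. This paper asks which decision boundaries are local minimizers of that objective when the extra features have no preferred direction. We take $m$ extra features uniform on the unit sphere and a strongly regularized support vector machine whose Gaussian kernel has inverse squared bandwidth $\beta$. If $m\ge3$ and $\beta\le c_*\log m$, with $c_*$ an absolute constant, every local minimizer has a boundary that is exactly linear in the extra features. This holds for every source distribution and every shift of the common features. If $m=2$ or $\beta>m-1$, every labeling rule on the extra features is approximated by a local minimizer of some adaptation problem.

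## 1 Introduction

A supervised classifier learns how to use a feature by seeing it next to labels. Domain adaptation allows the training and test distributions to differ, but it usually keeps the list of features fixed. If a machine receives new sensors after its failure records were collected, for example, the new readings have no labels at all.

Aritake and Hino (2022) proposed an OT method for this situation. Source labels are transported to the target domain at a cost that combines the distance between common features with the loss of the current model. The model is then refitted on all the features, and the two steps are repeated.

The source data indicate what fraction of the target points at each value of the common features should be positive. They do not indicate which points these are. The method makes that choice through a non-convex problem, which it solves only locally. We therefore ask: **which decision boundaries can be locally optimal when the extra features themselves favor no direction?**

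The contributions are as follows.

1. With at least three extra features and a kernel that is not too narrow, every local minimizer has a linear boundary in the extra features, with one normal vector for all values of the common features. Every fixed bandwidth is covered once the dimension is large enough.
2. With two extra features, or with a narrow kernel, local minimizers can approximate any rule. Thus the number three is sharp, and a bandwidth condition is necessary in every dimension.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 states and interprets the results. Section 5 discusses their limitations. The proofs are in the appendix.

## 2 Related Work

### 2.1 Optimal Transport in Domain Adaptation

The method of Aritake and Hino (2022) builds on joint distribution OT (Courty et al., 2017). Both papers bound the target error by a Wasserstein distance, and neither describes the local minimizers. From two-dimensional examples, Aritake and Hino conjectured that success depends on whether the true boundary is linear in the extra features. We return to this in Section 4.3.

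A strongly regularized support vector machine (SVM) is a kernel mean classifier (van Rooyen et al., 2015). The alternation then resembles volume-constrained threshold dynamics (Jacobs et al., 2018), with one constraint for each value of the common features.

### 2.2 Rearrangement and Stability of Sets

Among sets of given measure, caps maximize increasing interaction energies on the sphere (Baernstein and Taylor, 1976), and half-spaces maximize Gaussian noise stability (Borell, 1985). Eldan (2015) and Barchiesi et al. (2017) measure the distance from a half-space by a deficit in the barycenter, and we use the same quantity for caps.

The closest results on local optima concern a single set in Gaussian space. McGonagle and Ross (2015) showed for the perimeter, and Heilman (2021) for noise stability, that only half-spaces are stable. Their arguments use translations that satisfy the one volume constraint. Our problem has arbitrarily many constraints, possibly a continuum, so no such translation need exist. Theorem 2 shows that the conclusion itself can then fail.

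### 2.3 Synchronization on Spheres

Points on $S^{m-1}$ that attract along a connected graph, through an increasing convex function of their inner products, have no spurious local optima when $m\ge3$ (Markdahl et al., 2018; Criscitiello et al., 2024). On the circle, twisted states are counterexamples (Wiley et al., 2006). We borrow these twisted states, and also the idea of averaging over motions toward a common direction.

The synchronization theorems do not apply here. Our unknowns are sets of arbitrary shape and size, and even the interaction between two caps need not be convex. To our knowledge, Theorem 1 is the first classification of local optima for coupled sets that is uniform in their number, their measures and their coupling.

## 3 Problem Formulation

Write $x\in\mathbb R^{n_c}$ for the common features, $z$ for the extra features and $y\in\{\pm1\}$ for the label. We assume the following.

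- The extra features lie on the unit sphere $S\subset\mathbb R^m$, $m\ge2$, whose uniform probability measure is $\sigma$. The target features have law $\mathcal P_T=P\otimes\sigma$.
- The law $P$ and the source law $\mathcal P_S(x,y)$ have finite second moments and are otherwise arbitrary.
- Models belong to the reproducing kernel Hilbert space $\mathcal H$ of
$$K((x,z),(x',z'))=k(x,x')\,e^{-\beta|z-z'|^2/2},\qquad k(x,x')=e^{-\beta_c|x-x'|^2/2},\qquad\beta,\beta_c>0.$$
- The balancing parameter is $\alpha>0$, and the regularization parameter is $\lambda>1$.

With the SVM as learner, the objective of Aritake and Hino is
$$J(f)=\min_{\pi\in\Pi(\mathcal P_S,\mathcal P_T)}\int\Big[\alpha|x_s-x|^2+\big(1-yf(x,z)\big)_+\Big]d\pi(x_s,y;x,z)+\frac\lambda2\|f\|^2,$$
where $\Pi$ is the set of couplings. Local minimizers are taken in the norm of $\mathcal H$. Each of them, together with an optimal plan, is a fixed point of alternating minimization.

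A plan $\pi$ transfers the *labeling* $u_x(z)=\pi(y=1\mid x,z)\in[0,1]$ to the target domain. Its *proportions* and its *kernel mean* are
$$a_x=\int u_x\,d\sigma,\qquad\mu_u=\int\big(2u_x(z)-1\big)K(\cdot,(x,z))\,d\mathcal P_T.$$

## 4 Theoretical Analysis of Learned Boundaries

### 4.1 Linearity of Local Minimizers

**Definition 1.** A model $f$ has a *linear boundary* if $f(x,z)=\phi(x,w\cdot z)$ for one unit vector $w$ and a function $\phi$ that is nondecreasing in its second argument.

Such a model compares $w\cdot z$ with a threshold, which may depend nonlinearly on $x$. For global minimizers, the classical reflection argument of Baernstein and Taylor (1976) gives the following.

**Proposition 1.** Every global minimizer of $J$ has a linear boundary.

That argument makes a finite change in the labeling, so it does not apply to local minimizers. They are the subject of our main result.

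**Theorem 1.** There is an absolute constant $c_*>0$ such that, if $m\ge3$ and $\beta\le c_*\log m$, every local minimizer of $J$ has a linear boundary.

The constant does not depend on $\mathcal P_S$, $P$, $n_c$, $\alpha$, $\beta_c$ or $\lambda$. In particular, the proportions may be arbitrarily close to zero or one. The conclusion is exact, although $\mathcal H$ approximates every continuous function on compact sets.

The proof divides the values of $x$ into two groups. In the first, optimality forces $u_x$ to be close to a cap, and we rotate these caps toward a common direction. In the second, $u_x$ may have any shape, and we move its boundary, using the isoperimetric inequality to bound the gain. Averaged over directions, the combined motion decreases $J$ unless all the sets are concentric caps.

### 4.2 Local Minimizers of Arbitrary Shape

**Theorem 2.** Suppose that $m=2$ or $\beta>m-1$, and fix $\alpha$, $\beta_c$ and $\lambda$. For every Borel set $A\subset S$ and every $\eta\in(0,1)$, there are a dimension $n_c$, a finitely supported $\mathcal P_S$ whose $x$-marginal is $P$, and a local minimizer $f$ of $J$ such that
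$$\mathcal P_T\big\{\mathbf 1[f(x,z)>0]\ne\mathbf 1_A(z)\big\}<\eta.$$

No shift of the common features is needed. If $A$ is far from every cap, as a spiral is, Proposition 1 shows that $f$ is not a global minimizer.

The construction uses a small share of the data on which one class is rare. The rare classes concentrate in tiny regions, which lock each other in place. Their kernel mean then draws the prescribed boundary on the remaining data.

### 4.3 Relation to the Linearity Conjecture

In the range of Theorem 1, a local minimizer can be accurate only if the true rule is close to one with a linear boundary. Linearity is therefore necessary for success in this model, in agreement with the conjecture of Aritake and Hino. It is not sufficient, because $J$ is invariant under rotations of $z$ and so does not determine $w$. In the range of Theorem 2, local optimality imposes no such restriction.

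## 5 Conclusion

For isotropic extra features, the locally optimal boundaries of OT adaptation are always linear when $m\ge3$ and $\beta\le c_*\log m$. They can be arbitrary when $m=2$ or $\beta>m-1$.

The range $c_*\log m<\beta\le m-1$ remains open, and we have not optimized $c_*$. The results concern the population objective under strong regularization, and Theorem 2 uses many common features. Extra features that depend on the common ones, as in the experiments of Aritake and Hino, are outside the present model.

## Appendix A: Proofs

### A.1 Optimality Condition and Proof of Proposition 1

**Lemma 1.** Let $f$ be a local minimizer, and let $u$ be the labeling of an optimal plan $\pi$. Then $f=\mu_u/\lambda$, and
$$2\int(\tilde u-u)(f+g)\,d\mathcal P_T\le\frac\lambda2\|g\|^2\tag{A1}$$
for all $g$ in a neighborhood of zero and all labelings $\tilde u$ with the same proportions as $u$. For a global minimizer, (A1) holds whenever $\|f+g\|\le1$.

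*Proof.* With $\pi$ fixed, the objective is strictly convex in the model, is at least $J$, and equals $J$ at $f$. Hence $f$ is its minimizer. Replacing the hinge loss by the smaller loss $1-yf$ gives the minimizer $\mu_u/\lambda$, whose norm is less than one. The two losses agree on the unit ball, so $f=\mu_u/\lambda$.

Now keep the law of $(x_s,y,x)$ under $\pi$, and redraw $z$ with density $\tilde u_x/a_x$ if $y=1$ and $(1-\tilde u_x)/(1-a_x)$ otherwise. This plan has labeling $\tilde u$ and the same cost for the common features. Using it in $J(f+g)\ge J(f)$ gives (A1). ∎

*Proof of Proposition 1.* Taking $f+g=\mu_{\tilde u}/\lambda$ in (A1) gives $\|\mu_{\tilde u}\|\le\|\mu_u\|$. Fix a unit vector $v$, and let $R$ be the reflection in $v^\perp$. Split $u=u^e+u^o$ into even and odd parts under $R$, and take $\tilde u=u^e+|u^o|\operatorname{sign}(v\cdot z)$. Then $\|\mu_{\tilde u}\|^2-\|\mu_u\|^2$ is a positive multiple of
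$$\iint_{v\cdot z>0,\ v\cdot z'>0}k(x,x')\big(e^{\beta z\cdot z'}-e^{\beta z\cdot Rz'}\big)\big(|u^o_x(z)u^o_{x'}(z')|-u^o_x(z)u^o_{x'}(z')\big)\,d\mathcal P_T\,d\mathcal P_T.$$
The first two factors are positive, so $u^o$ has one sign on $\{v\cdot z>0\}$. It is the sign of $v\cdot w$, where $w=\int zu\,d\mathcal P_T$, and $u^o=0$ if $v\cdot w=0$. Hence $f(x,z)\ge f(x,Rz)$ whenever $v\cdot z>0$ and $v\cdot w\ge0$. Choosing $v$ along $z-z'$ shows that $w\cdot z\ge w\cdot z'$ implies $f(x,z)\ge f(x,z')$. ∎

### A.2 Estimates on One Sphere

In Sections A.2–A.4 we assume $m\ge3$. Unmarked integrals over $S$ are against $\sigma$, and derivatives are measured in operator norm. The constants $C$ and $1/c$, and those in $O(\cdot)$, are at most $C_0e^{C_0\beta}$ with $C_0$ absolute. They are absolute in estimates that do not involve $\beta$.

We use two classical facts (Ledoux, 2001). Caps minimize perimeter among sets of given measure. Also, a centered 1-Lipschitz function $g$ on the unit sphere of $\mathbb R^n$, $n\ge2$, satisfies $\log\mathbb Ee^{\xi g}\le C\xi^2/n$ for all $\xi$.

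Let $u:S\to[0,1]$ have mean $a\in(0,1)$. For a unit vector $w$, let $B=\{z\cdot w>\tau\}$ be the cap of measure $a$. Define
$$\ell=\int_Bz\cdot w,\quad U=\frac{u-a}\ell,\quad V=\frac{\mathbf 1_B-a}\ell,\quad r=U-V,\quad b=\int zU,\quad\delta=1-b\cdot w.$$
Since $r$ has mean zero, is nonpositive on $B$ and is nonnegative elsewhere,
$$\delta=\int|r|\,|z\cdot w-\tau|.\tag{A2}$$
This holds for every $w$, so $|b|\le1$. We call $w$ *aligned* if $b=|b|w$. In that case $\delta\le1$ and $\int zr=-\delta w$. Subtracting $\psi(\tau)$ and using (A2) then gives, for $|d|\le2$,
$$\Big|\int r\,\psi(z\cdot w)\Big|+\Big|\int r\,\psi(z\cdot w)\,z\cdot d\Big|\le C\delta\|\psi\|_{C^1}.\tag{A3}$$

**Lemma 2.**

(a) For any $w$ and any 1-Lipschitz $g$, we have $|\int rg|\le C\sqrt\delta$.

(b) Let $w$ be aligned, and let $\zeta$ be the projection of $z$ on a two-dimensional subspace of $w^\perp$. If $g=g(z\cdot w,\zeta)$ has first and second derivatives at most one on the unit ball, then $|\int rg|\le C(\delta+\sqrt{\delta/m})$.

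*Proof.* Replacing $(u,w)$ by $(1-u,-w)$ if necessary, assume $\tau=\cos\vartheta$ with $\vartheta\le\pi/2$. Write $z=w\cos\theta+y\sin\theta$ and $t=\cos\theta$. Under $\sigma$, the vector $y$ is uniform on the unit sphere of $w^\perp$ and is independent of $t$. The density $p(t)\propto(1-t^2)^{(m-3)/2}$ is log-concave, and
$$\frac{p(\tau)}\ell=\frac{m-1}{\sin^2\vartheta},\qquad L:=-(\log p)'(\tau)=\frac{(m-3)\cos\vartheta}{\sin^2\vartheta}.$$

First let $g_0(y)$ be centered, let $s>0$, and put $h=sg_0-q$ for a constant $q$. Since $0\le u\le1$,
$$s\int rg_0-\delta=\int r\,(t-\tau+h)\le\frac{\mathbb E\Lambda(h)}\ell,\qquad\Lambda(h)=\int\big[(t-\tau+h)_+-\mathbf 1_{t>\tau}(t-\tau+h)\big]p(t)\,dt.$$
Here $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(h)=p(\tau-h)\le p(\tau)e^{Lh}$. Thus $\Lambda(h)\le p(\tau)(e^{Lh}-1-Lh)/L^2$. Choosing $q$ so that $\mathbb Ee^{Lh}=1$ gives
$$s\int rg_0\le\delta+\frac{m-1}{\sin^2\vartheta}\,\frac{\log\mathbb Ee^{Lsg_0}}{L^2}.\tag{A4}$$
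If $L=0$, take $q=0$ and read the last fraction as $s^2\mathbb Eg_0^2/2$.

For (a), let $g_0$ be $g(\vartheta,y)$ minus its mean. It is $\sin\vartheta$-Lipschitz, so the right side of (A4) is at most $\delta+Cs^2$. Optimizing $s$ for $\pm g_0$ gives $|\int rg_0|\le C\sqrt\delta$. The remaining error is at most $\int|r||\theta-\vartheta|$. If $\vartheta\ge\pi/3$, then $|\theta-\vartheta|\le C|t-\tau|$, and (A2) bounds the error by $C\delta$. Otherwise $\int|r|\le2a/\ell\le4$. Since $(\theta-\vartheta)^2\le C|t-\tau|$, Cauchy–Schwarz then bounds the error by $C\sqrt\delta$.

For (b), write $g=g(t,0)+\zeta\cdot\nabla_\zeta g(t,0)+R$. The first two terms contribute $O(\delta)$ by (A3). Since $|\nabla R|\le3|\zeta|\le3\sin\theta$, we have $|R(\theta,y)-R(\vartheta,y)|\le3|t-\tau|$, which also contributes $O(\delta)$. Let $g_0$ be $R(\vartheta,y)$ minus its mean. We have $|R(\vartheta,y)|\le\sin^2\vartheta\,|\zeta(y)|^2$ and $\mathbb Ee^{cm|\zeta(y)|^2}\le2$. Therefore $\log\mathbb Ee^{\xi g_0}\le C\xi^2\sin^4\vartheta/m^2$ when $|\xi|\sin^2\vartheta\le cm$. For $s\le c$, the right side of (A4) is thus at most $\delta+Cs^2/m$. Take $s=\min(c,\sqrt{m\delta})$. ∎

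Applying (a) to $u$ and to the constant $a$ gives $|\int Ug|\le C\operatorname{Lip}g$. Let primes on these objects refer to a second function $u'$. If $h(z,z')$ has mixed second derivatives at most one, two applications give
$$\Big|\iint h\,rr'\Big|\le C\sqrt{\delta\delta'},\qquad\Big|\iint h\,UU'\Big|\le C.\tag{A5}$$

**The smaller class.** Let $\nu$ be the probability measure with density proportional to $u$ if $a\le1/2$, and to $1-u$ otherwise. With $\gamma=\ell/\min(a,1-a)$, we have $U\sigma=\pm(\nu-\sigma)/\gamma$. The corresponding measure $\nu^0$ for $\mathbf 1_B$ is uniform on a cap of radius $\vartheta\le\pi/2$, and $\gamma$ is the mean height of that cap.

Under $\nu^0$, the distance $s$ to the rim has density proportional to $\sin^{m-2}(\vartheta-s)$. This is $\cos^{m-2}s$ times a nonincreasing function, so its tail is at most $2e^{-cms^2}$. As $\nu\le\sigma/\min(a,1-a)$, we obtain, for every unit vector $e$,
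$$\max\Big(\cos\vartheta,\frac c{\sqrt m}\Big)\le\gamma\le\cos\vartheta+\frac C{\sqrt m},\qquad\nu\{z\cdot e>\gamma+s\}\le2e^{-cms^2}.\tag{A6}$$

**Lemma 3.** For any $u$ and $u'$, with $t=z\cdot z'$,
$$\iint e^{\beta t}\,d\nu\,d\nu'-\iint te^{\beta t}\,UU'\ge e^{-\beta}(1-b\cdot b')-Cm^{-1/20}.$$

*Proof.* Let $\psi(t)=e^{\beta t}-e^{-\beta}\ge0$. Since $\iint t\,UU'=b\cdot b'$, it suffices to prove
$$\iint t\psi\,UU'\le\iint\psi\,d\nu\,d\nu'+Cm^{-1/20}.$$

Suppose first that one of $\gamma,\gamma'$, say $\gamma'$, is at most $m^{-1/20}$. By (A6), $\int(z'\cdot e)^2d\nu'\le C\gamma'^2$ and $\int|U'|(z'\cdot e)^2\le C\gamma'$. Thus $\iint\psi\,d\nu\,d\nu'=\psi(0)+O(\gamma')$, and $z\mapsto\int t(\psi(t)-\psi(0))U'$ is $C\gamma'$-Lipschitz. The left side is then $\psi(0)\,b\cdot b'+O(\gamma')$, which suffices.

Otherwise $\gamma\gamma'\ge m^{-1/10}$. Let $E$ project onto the eigenvectors of $\int zz^\top d\nu$ with eigenvalue at least $m^{-1/2}$. Its rank is at most $\sqrt m$, and $\iint(z\cdot(I-E)z')^2d\nu\,d\nu'\le m^{-1/2}$. Put $\epsilon=m^{-1/5}$, and apply (A6) on an $\epsilon$-net of at most $(3/\epsilon)^{\sqrt m}$ unit vectors in the range of $E$. This gives $|Ez|\le\gamma+2\epsilon$ and $|Ez'|\le\gamma'+2\epsilon$, except with probability $O(1/m)$. Hence $\iint(|t|-\gamma\gamma')_+d\nu\,d\nu'\le C\epsilon$, and
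$$\Big|\iint t\psi\,UU'\Big|=\frac{\big|\iint t\psi\,d\nu\,d\nu'-\iint t\psi\,d\sigma\,d\sigma\big|}{\gamma\gamma'}\le\iint\psi\,d\nu\,d\nu'+Cm^{-1/10}.\qquad∎$$

**Potentials of caps.** Put $\kappa(t)=e^{\beta t}/\beta$ and $Tg(z)=\int\kappa(z\cdot z')g(z')\,d\sigma(z')$. Define
$$\Omega_i=e_iw^\top-we_i^\top,\qquad\partial_ig=(\Omega_iz)\cdot\nabla g,\qquad\mathcal L=\sum_i\partial_i^2,\qquad\mathcal DG=\sum_i\partial_iG_i,$$
where $G$ takes values in $\mathbb R^m$. The $\partial_i$ generate rotations, so they are skew-adjoint and commute with $T$. Let $\Delta$ be the spherical Laplacian. Since $V$ is invariant under rotations fixing $w$, we have $\int V\mathcal Lg=\int V\Delta g$.

Let $\nu^*$ be uniform on the flat disc $\{z\cdot w=\tau,\ |z|\le1\}$. The divergence theorem on the cap, and then on the disc, gives
$$\int V\partial_ig=\int(e_i-w_iw)\cdot\nabla g\,d\nu^*.\tag{A7}$$
Indeed, both sides are multiples of the integral of $g\,y_i$ over the rim, and they agree for linear $g$. Both $\nu^*$ and $\nu^0$ are symmetric about $w$ and have mean distance $O(m^{-1/2})$ from the rim. Their Wasserstein distance therefore satisfies $W_1(\nu^*,\nu^0)\le Cm^{-1/2}$.

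On $S$, write $TV(z)=\varphi(z\cdot w)$. By (A7),
$$\varphi'(z\cdot w)=\int e^{\beta z\cdot z'}d\nu^*(z'),\qquad\text{that is,}\qquad\varphi'(t)=e^{\beta\tau t}\,\mathbb E\cosh\big(\beta\sqrt{1-t^2}\,X\big),\tag{A8}$$
for a symmetric random variable $|X|\le1$. Thus $\varphi'\ge e^{-\beta}$ and $\|\varphi'-1\|_{C^2[-1,1]}\le C\beta$.

For two caps, write $\int V\,TV'=\Phi(w\cdot w')$. If $\varphi$ is the profile of $V'$, then (A7) gives $\Phi'(t)=\mathbb E\varphi'(\tau t+\sqrt{1-t^2}X)$. Hence $\Phi'\ge e^{-\beta}$ and, by the symmetry of $X$, $|\Phi''|\le C\beta$.

### A.3 The Second Variation

Let $f$ and $u$ be as in Lemma 1. Attach the objects of Section A.2 to each $u_x$, with $w_x$ aligned and measurable in $x$. Put $\ell_x=0$ if $a_x\in\{0,1\}$. If $\ell_x=0$ almost everywhere, then $f$ does not depend on $z$ and there is nothing to prove.

Otherwise, let $(x,x')$ have the symmetric law proportional to $k(x,x')\ell_x\ell_{x'}\,dP\,dP$. From now on, $\mathbb E$ is expectation under this law, and $\mathbb E_x$ is expectation given $x$. Unprimed objects belong to $x$ and primed objects to $x'$, while primes on $\varphi,\psi,\Phi$ remain derivatives. Set
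$$F_x=\mathbb E_xTU',\qquad\Theta=1-w\cdot w',\qquad d=w'-w,\qquad\text{so that }|d|^2=2\Theta.$$
Lemma 1 gives
$$f(x,\cdot)=\text{const}(x)+\varrho(x)F_x,\qquad\varrho(x)=\frac{2\beta e^{-\beta}}\lambda\int k(x,x')\ell_{x'}\,dP(x').$$
It suffices to prove that
$$\mathbb E[\Theta+\delta]=0.\tag{A9}$$
Indeed, (A2) and $k>0$ then show that the nontrivial $u_x$ are caps with a common center $w$. By (A8), each $F_x$ is then an increasing function of $w\cdot z$.

A *test* consists of tangent vector fields $\xi_{x,1},\dots,\xi_{x,m}$, measurable in $(x,z)$, with $\ell_x\xi_{x,i}$ bounded. It defines
$$H_x(G)=\sum_i\int\xi_{x,i}\cdot\nabla G_i,\qquad Y_{x,i}(z)=\int\xi_{x,i}(z')\cdot\nabla_{z'}\kappa(z\cdot z')\,d\sigma(z'),\qquad G_x=\mathbb E_xY'.$$
Let $\Psi_x(F)=\ell_x^{-1}\max\int(\tilde u-u_x)F\ge0$, where the maximum is over $\tilde u:S\to[0,1]$ with mean $a_x$. Put
$$\chi_x(G)=\sum_i\liminf_{s\downarrow0}\frac{\Psi_x(F_x+sG_i)+\Psi_x(F_x-sG_i)}{s^2}.$$

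**Lemma 4.** Almost surely $\Psi_x(F_x)=0$. For every test, $\mathbb E[\chi_x(G_x)-H_x(G_x)]\le0$.

*Proof.* In (A1), take
$$g=\pm\frac{2s}\lambda\int\ell_{x'}\,\xi_{x',i}(z')\cdot\nabla_{z'}K(\cdot,(x',z'))\,d\mathcal P_T.$$
Then $g(x,\cdot)=\pm s\varrho(x)G_{x,i}$, and the reproducing property gives $\|g\|^2=2s^2\lambda^{-1}\int\ell_x\varrho(x)\,\xi_{x,i}\cdot\nabla G_{x,i}\,d\mathcal P_T$. Let $\tilde u_x$ be the superlevel set of $f+g$ with measure $a_x$, with ties shared evenly. The law of $x$ is proportional to $\ell_x\varrho(x)\,dP$, so (A1) becomes
$$\mathbb E\Psi_x(F_x\pm sG_{x,i})\le\frac{s^2}2\,\mathbb E\int\xi_{x,i}\cdot\nabla G_{x,i}.$$
Take $s=0$ for the first claim, and use Fatou's lemma for the second. ∎

Write $\operatorname{Div}G=\operatorname{tr}DG-z\cdot DG\,z$ for the tangential divergence. At each $x$ we use one of two tests.

- The *rotation test* is $\xi_i=V\,\Omega_iz$. It has $H(G)=\int V\mathcal DG$ and $Y=-(\partial_iTV)_i=\varphi'(z\cdot w)\big(z-(z\cdot w)w\big)$.
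- The *drift test* is $\xi_i=(e_i-z_iz)\,d\nu/d\sigma$. It has $H(G)=\int\operatorname{Div}G\,d\nu$ and $Y=\int e^{\beta z\cdot z'}\big(z-(z\cdot z')z'\big)d\nu(z')$.

These formulas extend $Y$ to the unit ball, with $Y$, $DY$ and $D^2Y$ bounded by $C$.

Using $u_x\circ e^{\mp s\Omega_i}$ as competitors in $\Psi_x$ gives
$$\chi_x(G)\ge2\int U\mathcal DG+\int U\mathcal LF_x.\tag{A10}$$
Thus, when $x$ uses the rotation test, $\chi_x(G_x)-H_x(G_x)\ge\mathbb E_xQ(x,x')$, where
$$Q(x,x')=\int(2U-V)\,\mathcal DY'+\int U\mathcal LTU'.\tag{A11}$$

**Lemma 5.** If both $x$ and $x'$ use the rotation test, then
$$Q(x,x')+Q(x',x)\ge2e^{-\beta}\Theta(m-3+\Theta)-C\beta\Theta^2-Cm\big(\delta+\delta'+\Theta\sqrt{\delta+\delta'}\big).$$

*Proof.* Let $\mathcal M=\sum_i(\partial_i^2-2\partial_i\partial_i'+\partial_i'^2)$. Its adjoint $\mathcal M^*$ is obtained by exchanging $x$ and $x'$. Substituting $U=V+r$ turns the left side into
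$$\int V\mathcal MTV'+\int r\,\mathcal MTV'+\int r'\mathcal M^*TV+\int r\,(\mathcal L+\mathcal L')Tr'.$$
Direct multiplication gives
$$\sum_i\Omega_i^2=-I-(m-2)ww^\top,\qquad\sum_i\Omega_i\Omega_i'w'=-(m-2)w-(1-\Theta)w',\qquad(\Omega_i'-\Omega_i)w'=\Theta e_i-w_i'd.$$
Hence, if $\varphi$ is the profile of $V'$,
$$\mathcal MTV'=\varphi'(z\cdot w')\,z\cdot\big[(m-2)(\Theta w-d)-2\Theta w'\big]+\varphi''(z\cdot w')\,\big|\Theta z-(z\cdot d)w'\big|^2.$$

Integration against a cap, viewed as a function of its center, commutes with rotations. The first integral is therefore this same expression with $\Phi$ in place of $\varphi$, evaluated at $z=w$. It equals $2\Phi'\Theta(m-3+\Theta)+\Phi''\Theta^2|w+w'|^2$, which gives the first two terms of the bound.

Next, $\mathcal MTV'$ differs from $-(m-2)\varphi'(z\cdot w)\,z\cdot d$ by a $Cm\Theta$-Lipschitz function. By (A3) and Lemma 2(a), the second integral is $O(m\delta+m\Theta\sqrt\delta)$. The third is symmetric to it. The fourth is $O(m\sqrt{\delta\delta'})$ by (A5). ∎

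If $F_x$ is constant on $S$ and $G$ is not, then $\chi_x(G)=\infty$. Every $G_x$ used below has positive tangential divergence and so is not constant. By Lemma 4, we may therefore assume that $F_x$ is not constant.

Since $F_x$ is analytic and $\Psi_x(F_x)=0$, the function $u_x$ is the indicator of a superlevel set of $F_x$. A level set of a nonconstant analytic function on $S$ has finite area and is a smooth hypersurface outside a set of zero area (Federer, 1969, §3.4). Let $A_x$ be the smaller class and $\Sigma$ the smooth interface between the classes. Area on $\Sigma$ is normalized by the same factor as $\sigma$. Define
$$W(G)=\ell^{-1}\min_{q\in\mathbb R^m}\int_\Sigma|G-q|.$$

**Lemma 6.** If $G$ and $DG$ are bounded by $C$, then for every $L\ge0$,
$$\chi_x(G)\ge2LW(G)+L^2\int U\Delta F_x,\qquad\sqrt{\gamma^2+\sin^2\vartheta}\;W(G)\ge\int\operatorname{Div}G\,d\nu-\frac{C\sin\vartheta}\gamma.$$

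*Proof.* Let $\phi:\Sigma\to\mathbb R^m$ be smooth and compactly supported, with mean zero. Move $\Sigma$ in the normal direction by $\pm s\phi_i+O(s^2)$, choosing the correction to preserve the measure. These competitors give
$$\ell\,\chi_x(G)\ge\int_\Sigma\big(2\phi\cdot G-|\phi|^2|\nabla_SF_x|\big).$$
By density, this holds for all mean-zero $\phi\in L^2(\Sigma)$. By $L^1$–$L^\infty$ duality, one such $\phi$ has $|\phi|\le L$ and $\int_\Sigma\phi\cdot G=L\ell W(G)$. The divergence theorem gives $\int_\Sigma|\nabla_SF_x|=-\ell\int U\Delta F_x$. This proves the first inequality.

A cap of radius $\vartheta$ has perimeter-to-measure ratio $(m-1)\gamma/\sin\vartheta$, and smaller caps have larger ratios. For Lipschitz $\omega\ge0$, the isoperimetric inequality on the superlevel sets of $\omega\mathbf 1_{A_x}$ and the coarea formula therefore give
$$\int_\Sigma\omega+\int_{A_x}|\nabla_S\omega|\ge\frac{(m-1)\gamma}{\sin\vartheta}\int_{A_x}\omega.\tag{A12}$$
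Let $X=G-q$ with $q$ optimal, so that $|q|\le C$. If $n$ is the outer normal of $A_x$, then
$$\int_\Sigma X\cdot n=\int_{A_x}\big[\operatorname{Div}G-(m-1)X\cdot z\big].$$
Add $\gamma$ times this identity to $\sin\vartheta$ times (A12) with $\omega=|X\cdot z|$. This gives
$$\int_\Sigma\big(\gamma\,X\cdot n+\sin\vartheta\,|X\cdot z|\big)\ge\gamma\int_{A_x}\operatorname{Div}G-C\sigma(A_x)\sin\vartheta.$$
Since $n\perp z$, the integrand on the left is at most $\sqrt{\gamma^2+\sin^2\vartheta}\,|X|$. Divide by $\ell=\gamma\,\sigma(A_x)$. ∎

### A.4 Proof of Theorem 1

**Large dimension.** Assume $m\ge m_0$ and $\beta\le c_0\log m$. By choosing the absolute constants $c_0$ small and $m_0$ large, we can make each of the finitely many constants $C$ and $1/c$ below smaller than $m^{1/100}$. Put
$$\varepsilon_x^2=\mathbb E_x[\Theta+\delta'],\qquad\mathcal E=\mathbb E\varepsilon_x^2=\mathbb E[\Theta+\delta].$$

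*Step 1: closeness to caps.* Lemma 4 gives $\int rF_x\ge0$. With $\varphi$ the profile of $V'$, split
$$TU'=\varphi(z\cdot w)+\big[\varphi(z\cdot w')-\varphi(z\cdot w)\big]+Tr'.$$
Integrated against $r$, the first term gives at most $-e^{-\beta}\delta$, by (A2). The second gives at most $C\sqrt\Theta\,(\delta+\sqrt{\delta/m})$, by Lemma 2(b). The same lemma, applied to $z\mapsto(z\cdot e)\,e^{\beta z\cdot z'}$, shows that $Tr$ is $C(\delta+\sqrt{\delta/m})$-Lipschitz. By Lemma 2(a), the third term therefore gives $\int r'Tr\le C\sqrt{\delta'}(\delta+\sqrt{\delta/m})$. Altogether,
$$e^{-\beta}\delta\le C\varepsilon_x\big(\delta+\sqrt{\delta/m}\big).$$
Call $x$ *good* if $C\varepsilon_x\le e^{-\beta}/2$ in this inequality, and *bad* otherwise. Then
$$\delta_x\le C\varepsilon_x^2/m\le C/m\quad\text{for good }x,\qquad\Pr(x\text{ is bad})\le C\mathcal E.\tag{A13}$$

*Step 2: choice of test.* Use the rotation test at good points and the drift test at bad points. In both cases $\operatorname{Div}Y\ge me^{-\beta}-C>0$. For good $x$, define $Q$ by (A11). For bad $x$, define
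$$Q(x,x')=H_x(Y')+\int U\Delta TU'.$$
At a bad point, Lemma 6 and (A6) give $W(G_x)\ge H_x(G_x)-C\sqrt m$. Taking $L=1$ gives $\chi_x(G_x)-H_x(G_x)\ge\mathbb E_xQ-C\sqrt m$. By Lemma 4 and (A13),
$$\mathbb EQ\le C\sqrt m\,\mathcal E.\tag{A14}$$

*Step 3: pairs of good points.* The event that both points are good is symmetric. Lemma 5 and (A13) give
$$\mathbb E[Q;\text{both good}]\ge cm\,\mathbb E[\Theta+\delta;\text{both good}]-C\sqrt m\,\mathcal E.$$

*Step 4: the other pairs.* Let $(\tilde U,\tilde\nu)$ be $(V,\nu^0)$ at a good point and $(U,\nu)$ at a bad point. Replacing $U,U'$ by $\tilde U,\tilde U'$ in $Q$ costs $O(\sqrt m)$, by Lemma 2(a) and (A13). Hence
$$Q=H_x(Y')+\int\tilde U\Delta T\tilde U'+O(\sqrt m).$$
The formulas for $Y$, together with (A7), (A8) and $W_1(\nu^*,\nu^0)\le Cm^{-1/2}$, give
$$H_x(Y')=\int\operatorname{tr}DY'\,d\tilde\nu+O(\sqrt m),\qquad\operatorname{tr}DY'(z)=m\int e^{\beta z\cdot z'}d\tilde\nu'+O(\sqrt m)\quad(z\in S).$$
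With $t=z\cdot z'$, we also have $\Delta\kappa(t)=\beta(1-t^2)e^{\beta t}-(m-1)te^{\beta t}$. By (A5) and Lemma 3,
$$Q=m\Big[\iint e^{\beta t}d\tilde\nu\,d\tilde\nu'-\iint te^{\beta t}\tilde U\tilde U'\Big]+O(\sqrt m)\ge me^{-\beta}(1-b\cdot b')-Cm^{19/20}.$$
Here $1-b\cdot b'=1-(1-\delta)(1-\delta')(1-\Theta)\ge(\Theta+\delta)/3$.

The pairs in Step 4 have probability at most $C\mathcal E$. Adding Steps 3 and 4 gives $\mathbb EQ\ge(cm-Cm^{19/20})\mathcal E$. With (A14), this forces $\mathcal E=0$, which is (A9).

**Bounded dimension.** Let $3\le m<m_0$, and let $\beta$ be sufficiently small. Constants may now depend on $m_0$, but not on $\beta$. Use the rotation test everywhere. Put $\bar b_x=\mathbb E_xb'$ and $M_x=I-\mathbb E_x[w'w'^\top]$. Then
$$F_x(z)=\bar b_x\cdot z+O(\beta)\ \text{ in }C^3,\qquad G_x(z)=M_xz+O(\beta)\ \text{ in }C^2.$$
In particular, $\operatorname{Div}G_x\ge m-2-C\beta\ge1/2$. Call $x$ *flat* if $|\bar b_x|<\sqrt\beta$, and let $p$ be the probability that $x$ is flat.

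*Step 1: points that are not flat.* Comparing $u_x$ with the cap centered at $\bar b_x/|\bar b_x|$ gives $b\cdot\bar b_x\ge|\bar b_x|-C\beta$. Hence $w\cdot\bar b_x\ge\sqrt\beta/2$. Let $\psi(t)=\varphi(t)-t$, with $\varphi$ the profile of $V'$. The function $\psi(z\cdot w')$ differs from $\psi(z\cdot w)+\psi'(z\cdot w)\,z\cdot d$ by a $C\beta\Theta$-Lipschitz function. Using (A3), Lemma 2(a), and (A5) for the kernel $\kappa(t)-t$, we obtain
$$0\le\int rF_x\le-\delta\,w\cdot\bar b_x+C\beta\Big(\delta+\sqrt\delta\;\mathbb E_x\big[\Theta+\sqrt{\delta'}\big]\Big).$$
Thus $\delta\le C\beta\,\mathbb E_x[\Theta^2+\delta']$. Averaging, with $\delta\le1$ at flat points, gives
$$\mathbb E\delta\le2p+C\beta\,\mathbb E\Theta^2.\tag{A15}$$

*Step 2: flat points.* We claim that $W(G_x)\ge c$. Lemma 6 proves this when $\sigma(A_x)\le a_0$, for a small constant $a_0$, because $\sin\vartheta/\gamma$ is then small.

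Suppose instead that $\sigma(A_x)>a_0$. The matrix $M_x$ has at most one eigenvalue below $1/2$. For $\beta\le\rho$, the set $\{|G_x-q|<\rho\}$ therefore lies within $C\rho$ of a line. The projection of $\sigma$ along that line has density proportional to $(1-|y|^2)^{-1/2}$ on the unit ball of $\mathbb R^{m-1}$. The set thus has measure at most $C\rho^{3/2}$. Now (A12), with $\omega=\min(|G_x-q|,\rho)$, gives
$$\int_\Sigma|G_x-q|\ge c\rho\,(a_0-C\rho^{3/2})-C\rho^{3/2}.$$
A small fixed $\rho$ proves the claim.

At a flat point, $|\int U\Delta F_x|\le C\sqrt\beta$. Optimizing $L$ in Lemma 6 gives $\chi_x(G_x)\ge c/\sqrt\beta$, whereas the right side of (A10) is $O(1)$.

*Step 3: conclusion.* Lemmas 4 and 5 and Young's inequality now give
$$0\ge\mathbb EQ+\Big(\frac c{\sqrt\beta}-C\Big)p\ge\frac12\mathbb E\Theta^2-C\,\mathbb E\delta+\Big(\frac c{\sqrt\beta}-C\Big)p.$$
By (A15), there is $\beta_0>0$ such that $\beta\le\beta_0$ forces $p=\mathbb E\Theta^2=\mathbb E\delta=0$. This is (A9).

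Theorem 1 follows with $c_*=\min(c_0,\beta_0/\log m_0)$. ∎

### A.5 Proof of Theorem 2

Write $\mathcal K\nu(z)=\int e^{\beta z\cdot z'}d\nu(z')$. The function $\mathcal K\sigma$ is constant on $S$.

*Step 1: representing the rule.* Choose a polynomial $g$, not identically zero on $S$, with $\sigma(A\triangle\{g>0\})<\eta/4$. By the Funk–Hecke formula, $\mathcal K$ multiplies each spherical harmonic by a positive number. After multiplying $g$ by a positive factor, we can therefore write $g+g_0=\mathcal K\nu$ for a constant $g_0$ and a probability measure $\nu$.

Choose $\rho>0$ with $\sigma\{|g|\le\rho\}<\eta/4$. For every sufficiently dense finite set $Z=\{z_1,\dots,z_n\}\subset S$, there are weights $c_i>0$ with sum one such that
$$\Big|\sum_{i\le n}c_ie^{\beta z\cdot z_i}-g_0-g(z)\Big|<\rho/2\quad\text{on }S.\tag{A16}$$

*Step 2: a rigid configuration.* We extend a suitable $Z$ to a finite family $(z_i)_{i\in I}$ with signs $s_i$, where $s_i=1$ for $i\le n$. We also find symmetric weights $c_{ij}\ge0$ such that
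$$E_0(y)=\sum_{i\ne j}s_is_jc_{ij}e^{\beta y_i\cdot y_j},\qquad y\in S^I,$$
is maximized, in a neighborhood of the orthogonal orbit $\mathcal O$ of $(z_i)$, exactly on $\mathcal O$.

If $m=2$, take a regular $n$-gon with $c_{i,i\pm1}=1$ and all other weights zero. The angular gaps sum to $2\pi$, and $e^{\beta\cos\theta}$ is strictly concave near zero. Jensen's inequality proves the claim for large $n$.

If $\beta>m-1$, take $Z$ invariant under signed permutations of coordinates and containing $e_1$ and $(e_1+e_2)/\sqrt2$. It has mean zero and second moment matrix $m^{-1}\mathrm{Id}$. Add a second copy of $Z$ with negative signs. Join each positive point $z_i$ to each negative point $z_j$ with weight $e^{-\beta z_i\cdot z_j}$, and use no other edges.

Move the positive points to $z_i+p_i$ and the negative points to $z_j+q_j$. Then $-E_0$ is a positive multiple of the average of $e^{\beta D_{ij}}$, where $D_{ij}=(z_i+p_i)\cdot(z_j+q_j)-z_i\cdot z_j$. The average of $D_{ij}$ is exactly $\bar p\cdot\bar q$, where bars denote averages. The configuration is therefore critical, and the quadratic term on tangent displacements is
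$$\beta\,\bar p\cdot\bar q+\frac{\beta^2}2\operatorname{avg}_{i,j}(p_i\cdot z_j+z_i\cdot q_j)^2.$$

Split $p$ and $q$ into even and odd parts under $z\mapsto-z$; each part is tangent. Write $\|p\|^2=\operatorname{avg}|p_i|^2$. Tangency gives $|\bar p|^2=\operatorname{avg}\,p_i^e\cdot(\bar p-(\bar p\cdot z_i)z_i)$, so $|\bar p|^2\le(1-1/m)\|p^e\|^2$, and likewise for $q$. By parity, the quadratic term is at least
$$\frac{\beta(\beta-m+1)}{2m}\big(\|p^e\|^2+\|q^e\|^2\big)+\frac{\beta^2}2\operatorname{avg}_{i,j}(p_i^o\cdot z_j+z_i\cdot q_j^o)^2.$$
If this vanishes, then $p_i=Bz_i$ and $q_j=-B^\top z_j$ for some matrix $B$. Tangency at the points $e_k$ and $(e_k+e_l)/\sqrt2$ makes $B$ skew. The Hessian is thus definite transversally to $\mathcal O$, which proves the claim.

*Step 3: the adaptation problem.* For small $\epsilon>0$, choose points $x_i$ ($i\in I$), $x_0$ and $x_*$ with
$$k(x_i,x_j)=\epsilon c_{ij}\ \text{ if }c_{ij}>0,\qquad k(x_*,x_i)=\epsilon c_i\ \text{ for }1\le i\le n,\qquad k(x_*,x_0)=\epsilon,$$
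and with $k=\epsilon/\log(1/\epsilon)$ for all other distinct pairs. The required distances have ratios tending to one, so a perturbed regular simplex realizes them.

Choose $a>0$ so that a cap of measure $a$ has diameter at most $\epsilon^2$. Put $\zeta=\epsilon^2a^2$. Replace $x_*$ by $N\ge\zeta^{-2}$ *copies* $x_*+Re_l$, where the $e_l$ are new orthonormal directions and $e^{-\beta_cR^2/2}=\zeta$. With $\omega=\eta/(4|I|+8)$, define the source law as follows.

- Each $x_i$ has mass $\omega$, and its label is $s_i$ with probability $a$.
- The point $x_0$ has mass $t\omega$ and label $+1$. Here $t=\epsilon^{-1}\sum_{i\in I}s_ik(x_*,x_i)-2ag_0/\mathcal K\sigma$, which tends to one.
- The copies share the remaining mass equally, and their label is $+1$ with probability $\sigma(A)$.

Let $P$ be the $x$-marginal. For small $\epsilon$, distinct points satisfy $\alpha|x-x'|^2>2$. If $\|f\|\le1$, the loss lies in $[0,2]$, so any mass moved between distinct points can be rematched in place more cheaply. Hence
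$$J(f)=1-\max_u\langle f,\mu_u\rangle+\frac\lambda2\|f\|^2\qquad(\|f\|\le1),\tag{A17}$$
where $u$ ranges over the weak-\* compact convex set of labelings with the source proportions.

*Step 4: a local maximizer of $\|\mu_u\|$.* Let $\nu_i\le\sigma/a$ be the law of $z$ in the class $s_i$ at $x_i$. Up to an additive constant and a positive factor, $\|\mu_u\|^2$ equals
$$\sum_i\int\mathcal K\nu_i\,d\nu_i+\epsilon\sum_{i\ne j}s_is_jc_{ij}\int\mathcal K\nu_i\,d\nu_j+o(\epsilon),\tag{A18}$$
uniformly in $u$. The copies contribute only $O(\zeta/a^2)$ to this expression.

Identify points with point masses. Fix a small, closed, orthogonally invariant neighborhood $\mathcal N$ of $\mathcal O$ among tuples of probability measures, in the weak topology. Let $u$ maximize $\|\mu_u\|$ subject to $(\nu_i)\in\mathcal N$.

Caps centered at the $z_i$ give (A18) the value $|I|e^\beta+\epsilon E_0(\mathcal O)+o(\epsilon)$. The first sum in (A18) is at most $|I|e^\beta$, with equality only for point masses. As $\epsilon\to0$, every limit of maximizers is therefore a tuple of point masses in $\mathcal N$ with $E_0\ge E_0(\mathcal O)$. By Step 2, it lies in $\mathcal O$.

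For small $\epsilon$, the maximizer is thus interior to $\mathcal N$, so $u$ is a weak-\* local maximizer of $\|\mu_u\|$. After an orthogonal transformation, each $\nu_i$ tends to the point mass at $z_i$.

*Step 5: a local minimizer of $J$.* Put $f=\mu_u/\lambda$. The map $u\mapsto\mu_u$ is injective for a Gaussian kernel. Local maximality along the segment from $u$ to any $\tilde u\ne u$ therefore gives $\langle f,\mu_{\tilde u}-\mu_u\rangle<0$. So $u$ is the unique maximizer in (A17).

If $f_j\to f$ in $\mathcal H$, the corresponding maximizers $u_j$ converge weak-\* to $u$, by compactness and uniqueness. For large $j$,
$$J(f_j)\ge1-\frac{\|\mu_{u_j}\|^2}{2\lambda}\ge1-\frac{\|\mu_u\|^2}{2\lambda}=J(f).$$
Thus $f$ is a local minimizer.

*Step 6: its decision boundary.* At any copy $x$, the copies together contribute $O(\zeta^2+1/N)=O(\zeta^2)$ to $\mu_u$. By the choice of $t$,
$$\frac{\lambda e^\beta}{2a\epsilon\omega\zeta}\,f(x,z)=\sum_{i=1}^nc_i\,\mathcal K\nu_i(z)-g_0+o(1),$$
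uniformly in $z$ and in the copy. By (A16), the right side is within $\rho$ of $g$ for small $\epsilon$. The classifier then differs from $\mathbf 1_A$ on a set of $\sigma$-measure less than $\eta/2$ at every copy. The other points have total mass at most $\eta/4$. ∎
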